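# Dispersion and Family Inference in Deviance Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the dispersion parameter of a deviance matrix factorization can be estimated at the parametric rate, with no assumption on the strength or shape of the factors. The data form an $n$-by-$p$ matrix, $n\asymp p$, with independent entries from a family such as the negative binomial, gamma or inverse Gaussian. The link is known and smooth, the dispersion lies in a compact positive interval, and the linear predictor has bounded entries and rank at most $q$. We show that (i) if $q=o(\sqrt p/\log^5p)$, there are a $\sqrt{np}$-consistent, asymptotically normal estimator and a chi-squared test of the family, both valid uniformly over this class; (ii) if $q/\sqrt p\to\infty$, no estimator is uniformly $\sqrt{np}$-consistent; and (iii) if $q\to\infty$ and $q=o(p^{1/4}/\log^3p)$, the efficient information at a predictor of bounded rank is what remains of the Fisher information once the first two moments are projected out. The general estimator uses exhaustive search. For $p^\delta\le q\le p^{1/4}$, polynomial time suffices when the row leverages of the predictor are at most $p^{-1/2-\delta}$. Under the planted biclique hypothesis, and for nonnegative data, it does not suffice when they may reach $p^{-1/2+\delta}$.

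## 1 Introduction

A matrix factorization divides a data matrix into signal and noise. For the singular value decomposition the noise is Gaussian. Exponential family PCA [9] and the deviance matrix factorization (DMF) of Wang and Carvalho [26] allow other families. They model an $n$-by-$p$ matrix $X$ by

$$
X_{ij}\overset{\text{ind}}{\sim}F(\mu_{ij},\phi),\qquad g(\mu_{ij})=\eta_{ij},\qquad \operatorname{rank}(\eta)\le q,
$$

with a link $g$ and a dispersion parameter $\phi$.

The main empirical finding of [26] is that real data favor dispersed families such as the negative binomial. To support such a finding one must estimate $\phi$ and check $F$. In [26], $\phi$ comes from a moment formula and $F$ is checked by a Hosmer–Lemeshow statistic. That test misses its nominal size in the reported simulations, and the authors leave its calibration for later work.

The difficulty is that $\eta$ has about $q(n+p)$ free parameters. The resulting bias can be of order $q/p$, whereas the sampling error is of order $(np)^{-1/2}$. Some factors may also be too weak, or too concentrated on a few rows, to be recovered at all, and such factors resemble extra dispersion. We ask how much can be learned about $\phi$ and $F$ when only a bound on the rank is known.

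### 1.1 Related Work: Incidental Parameters in Factor Models

This is a problem of Neyman–Scott type [22]. Existing results leave three gaps.

- Likelihood theory for nonlinear factor models [6, 25] assumes a fixed number of strong factors. Huang and Gu [12] give inference for the factors under much weaker signals, but require incoherence and singular values above the noise level. Armstrong, Weidner and Zeleneev [1] allow arbitrarily weak factors, for a coefficient in a linear model.
- Methods for the dispersion lack uniform guarantees. Miller and Carter [19] fit negative binomial bilinear models but give no standard error for the overall dispersion, because of its bias. Landa, Zhang and Kluger [13] use quadratic variance functions to determine the rank.
- Scores that are orthogonal to a nuisance parameter to higher order are developed in [27, 15, 3, 4]. Their use here needs a bound on higher powers of the entrywise error of $\hat\eta$, which the usual Frobenius bounds do not supply.

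We borrow these scores, together with cross-fitting [7]. Mackey, Syrgkanis and Zadik [18] found a Gaussian obstruction to higher-order orthogonality in partially linear regression, and an analogue appears below. The score of a small random effect goes back to Cox [10] and Chesher [8].

Planted clique reductions for statistical problems appear in [2, 17, 5]. Lemmas A.4 and A.5 adapt amplification arguments of Hirahara and Shimizu [11] and Nagda and Raghavendra [20].

### 1.2 Contributions

Throughout, $n\asymp p$, the predictor is bounded, and the family satisfies the conditions of Section 2.

- We construct a pilot estimate whose errors have fourth powers summing to $O\{q(q+\sqrt p)\log^5p\}$, after a vanishing fraction of rows and columns is discarded. No incoherence is assumed.
- We obtain uniformly valid $\sqrt{np}$ inference for $\phi$, and a calibrated family test, for $q=o(\sqrt p/\log^5p)$.
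- We show that $\sqrt p$ is the threshold for $\sqrt{np}$-consistency, up to this logarithmic factor.
- We find the efficiency bound for $1\ll q\ll p^{1/4}/\log^3p$. However slowly $q$ grows, the second moment of the data carries no usable information about $\phi$ at the parametric scale.
- For $p^\delta\le q\le p^{1/4}$ we locate a computational threshold at leverage $p^{-1/2}$. Its negative half is conditional on the planted biclique hypothesis.

### 1.3 Organization of the Paper

Section 2 sets out the model and Section 3 the estimator. Section 4 states the guarantees and the lower bounds. Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Model and Projected Information

### 2.1 Conditions

The entries $X_{ij}$ are independent with densities $f(\cdot\,;\eta_{ij},\phi)$, where

$$
f(x;\eta,\phi)=\exp\{x\,\theta(\eta,\phi)-b(\eta,\phi)+c(x,\phi)\}
$$

relative to a fixed measure with infinite support. The mean is $m(\eta)=g^{-1}(\eta)$ and the variance is $\mathcal V(m(\eta),\phi)$. For fixed nondegenerate compact intervals $\mathcal D$ and $\Phi$, the parameters are $\phi\in\Phi$ and

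$$
\eta\in\mathcal M_q=\{\eta\in\mathcal D^{n\times p}:\operatorname{rank}(\eta)\le q\},\qquad 1\le q\le p .
$$

We use the following conditions, the first two on a neighborhood of $\mathcal D\times\Phi$.

- **C1.** The functions $\theta$, $b$, $m$ and $c(x,\cdot)$ are smooth, $m'>0$, and $\partial_\phi\mathcal V>0$.
- **C2.** The envelope $M(x)=1+|x|+\sup_\phi\sum_{k=1}^3|\partial_\phi^kc(x,\phi)|$ satisfies $\sup_{\eta,\phi}\mathbb E_{\eta,\phi}\,e^{M(X)/C}<\infty$ for some $C$.
- **C3.** For no $\phi\in\Phi$ is $\partial_\phi c(\cdot,\phi)$ almost everywhere equal to a polynomial.

Condition C2 justifies every differentiation under an integral below. The families in Table 1 satisfy C1 and C2 for $\Phi\subset(0,\infty)$ and any smooth link with positive derivative. A decreasing link is handled by changing the sign of $\eta$.

**Table 1.** Families and their dispersion scores.

| Family | $\mathcal V(\mu,\phi)$ | $\partial_\phi c$ is proportional to | C3 |
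|---|---|---|---|
| Negative binomial | $\mu+\phi\mu^2$ | $(\Gamma'/\Gamma)(x+1/\phi)$ | holds |
| Gamma | $\phi\mu^2$ | $\log x$ | holds |
| Inverse Gaussian | $\phi\mu^3$ | $1/x$ | holds |
| Gaussian | $\phi$ | $x^2$ | fails |

Limits are taken as $p\to\infty$ with $p\le n\le C_0p$. We write $N=np$ and $L=\log n$. The constant $C$ may change between lines but does not depend on $n,p,q,\eta$ or $\phi$. "With high probability" means with probability tending to one. A statement holds *uniformly* if it holds along every sequence of parameters in the class concerned.

### 2.2 Projected Scores

The function $B_k=\partial_\eta^kf/f$ is a polynomial in $x$ of degree exactly $k$. Call $\psi(x;\eta,\phi)$ *$K$-orthogonal* if:

- $\psi$ and its derivatives of order at most two in $(\eta,\phi)$ are bounded by a polynomial in $M(x)$;
- $\mathbb E_{\eta,\phi}\{\psi(X;\eta,\phi)X^k\}=0$ for $0\le k\le K$.

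For such a function, Taylor expansion of the density in $\eta$ around $\eta'$ gives

$$
|\mathbb E_{\eta,\phi}\,\psi(X;\eta',\phi)|\le C|\eta-\eta'|^{K+1}. \tag{1}
$$

Let $s=\partial_\phi\log f$. Let $\psi_K$ be the residual of $s$ after projection, in $L^2(f(\cdot\,;\eta,\phi))$, on the polynomials of degree at most $K$. This function is $K$-orthogonal. Put

$$
J_K(\eta,\phi)=\mathbb E_{\eta,\phi}\,\psi_K^2,\qquad \bar J_K=\frac1N\sum_{i,j}J_K(\eta_{ij},\phi).
$$

Under C3, each $J_K$ is bounded away from zero. Since the mean does not depend on $\phi$, $J_1$ is the ordinary Fisher information.

For the gamma family with shape $\nu=1/\phi$, the Laguerre expansion of $\log x$ gives

$$
J_K=\nu^4\sum_{k>K}\frac{(k-1)!}{k\,\nu(\nu+1)\cdots(\nu+k-1)}.
$$

At $\phi=1$ the values of $J_1,J_2,J_3$ are about $0.645$, $0.395$ and $0.284$.

## 3 Estimation

Assign the cells independently and uniformly to three folds, and let $\xi^k$ be the indicator matrix of fold $k$. We write $\circ$ for the entrywise product and apply $m$ entrywise.

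### 3.1 Pilot Step

Choose $\mathcal N\subset\mathcal M_q$ that is $n^{-2}$-dense in Frobenius norm, with $\log|\mathcal N|\le CqnL$. Discretizing the two factors shows that such a set exists.

We compare residuals with two kinds of test matrix $H$, each carrying a weight $\lambda$.

1. Every $H\in\mathcal N-\mathcal N$, with weight $\lambda=qnL$.
2. For integers $1\le a\le2n$, $1\le d\le n^4$ and $0\le t\le d$, every matrix
$$
H_{ij}=\operatorname{sign}(W_{ij})\,1\{|W_{ij}|>t\},\qquad W=\sum_{l=1}^du_lv_l^\top,
$$
with weight $\lambda=a(d+L)$. Here the $u_l$ equal $\pm1$ on a common set of at most $a$ rows and vanish elsewhere. The same holds for the $v_l$ and the columns.

The pilot from fold $k$ is a minimum distance estimator in the style of Yatracos [28]:

$$
\hat\eta^k\in\operatorname*{argmin}_{\eta'\in\mathcal N}\ \max_{(H,\lambda)}\ \frac{|\langle\xi^k\circ(X-m(\eta')),H\rangle|}{\|H\|_F\sqrt\lambda+\lambda}. \tag{2}
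$$

The first kind of test controls the total error. The second prevents that error from concentrating on a small set of cells.

### 3.2 Trimming Step

A low-rank matrix can contain a few arbitrary rows or columns, which cannot be predicted. We find and remove them. Define

$$
\chi(x;\mu,\phi)=(x-\mu)^2-\mathcal V(\mu,\phi)-\partial_\mu\mathcal V(\mu,\phi)(x-\mu),
$$

and, for a set of cells $E$,

$$
R^{kl}_E(\phi')=\sum_{(i,j)\in E}\xi^l_{ij}\,\chi\big(X_{ij};m(\hat\eta^k_{ij}),\phi'\big).
$$

Let $\tilde\phi$ minimize $|R^{12}_E(\phi')|$, with $E$ the whole matrix, over a grid of mesh $n^{-3}$ in $\Phi$. Call a row or a column a *line*, and put $\varrho=(q+\sqrt n)L^2$. A line $E$ is retained if

$$
\max\Big\{R_E^{12}(\tilde\phi),\ R_E^{21}(\tilde\phi),\ \sum_E(\hat\eta^1_{ij}-\hat\eta^2_{ij})^2\Big\}\le\varrho . \tag{3}
$$

Let $\Omega$ be the set of cells whose row and column are both retained. This step does not use the observations in fold 3.

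### 3.3 Scoring Step

For a function $\psi$ put

$$
U_\psi(\phi')=\sum_{(i,j)\in\Omega}\xi^3_{ij}\,\psi(X_{ij};\hat\eta^1_{ij},\phi')+\text{two analogous sums}. \tag{4}
$$

The other two sums come from rotating the fold labels, with $\Omega$ recomputed each time.

> **Algorithm 1 (dispersion estimator of order $K$).**
>
> *Input:* $X$, the family, the link, $\mathcal D$, $\Phi$ and the rank bound $q$.
>
> 1. Draw the folds and compute the three pilots (2).
> 2. Compute $\tilde\phi$ and trim by (3), for each rotation of the folds.
> 3. With $\tilde\phi$ from the first rotation, return
> $$\hat\phi_K=\tilde\phi-U_{\psi_K}(\tilde\phi)/U'_{\psi_K}(\tilde\phi).$$

## 4 Theoretical Guarantees and Limits

### 4.1 Fourth-Power Consistency of the Pilot

**Theorem 4.1.** *Assume C1–C2 and $q=o(p/\log p)$. Uniformly over $\mathcal M_q\times\Phi$, with high probability at most $Cn/L$ lines are discarded and*

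$$
\|\hat\eta^1-\eta\|_F^2\le CqnL,\qquad \sum_{(i,j)\in\Omega}(\hat\eta^1_{ij}-\eta_{ij})^4\le Cq(q+\sqrt n)L^5 .
$$

**Remark 4.1.** If a squared error of $qn$ were spread evenly over the matrix, its fourth powers would sum to order $q^2$. Without further information they could sum to order $qn$. For $q\ge\sqrt n$, the theorem attains the smaller value up to logarithms.

### 4.2 Dispersion Estimation

**Theorem 4.2.** *Assume C1–C3. The following hold uniformly over $\mathcal M_q\times\Phi$.*

*(a) If $q=o(p/\log p)$, then*
$$
\hat\phi_3-\phi=O_P\Big(\frac1{\sqrt{np}}+\frac{q(q+\sqrt p)\log^5p}{np}\Big).
$$

*(b) If $K=3$ and $q=o(p^{1/2}/\log^5p)$, or if $K=2$ and $q=o(p^{1/4}/\log^3p)$, then*
$$
(np\,\bar J_K)^{1/2}(\hat\phi_K-\phi)\xrightarrow{d}\mathrm N(0,1). \tag{5}
$$
*The same limit holds with $np\,\bar J_K$ replaced by $-U'_{\psi_K}(\tilde\phi)$.*

**Remark 4.2.** Part (b) gives confidence intervals with uniform asymptotic coverage. The true rank need not be estimated, and it may be smaller than $q$.

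### 4.3 Family Determination

Let $h=(h_1,\dots,h_G)^\top$ consist of bounded functions of $x$ satisfying the following condition.

- **F1.** For each $\phi\in\Phi$, the functions $h_1,\dots,h_G,1,x,x^2,x^3,\partial_\phi c$ are linearly independent modulo null sets.

For the negative binomial, the indicators of the values $0,\dots,G-1$ qualify.

Let $\psi^h$ be the residual of $h$ after projection on $1,x,x^2,x^3,\partial_\phi c$, and let $\Sigma(\eta,\phi)$ be its covariance matrix. Let $\phi^*$ be the point of $\Phi$ nearest to $\hat\phi_3$. Define

$$
\hat T=U_{\psi^h}(\phi^*)^\top\Big\{\sum_{i,j}\Sigma(\hat\eta^1_{ij},\phi^*)\Big\}^{-1}U_{\psi^h}(\phi^*).
$$

**Theorem 4.3.** *Assume C1–C3, F1 and $q=o(p^{1/2}/\log^5p)$. Then $\hat T\xrightarrow{d}\chi^2_G$ uniformly over $\mathcal M_q\times\Phi$. Moreover, $\hat T$ differs by $o_P(1)$ from the same statistic computed on all cells with the true $\eta$ and $\phi$.*

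**Remark 4.3.** The test therefore has the same power as that oracle statistic against every contiguous alternative. It differs from the statistic in [26] in that it checks the family for a given link.

### 4.4 Efficiency

One might suspect that replacing $J_1$ by $J_2$ wastes information. The next result shows that the loss cannot be avoided.

**Theorem 4.4.** *Assume C1–C2 and $q\to\infty$. Let $\phi_0$ be interior to $\Phi$. Let $\eta^0$ be a sequence of matrices of bounded rank, with entries in a compact subset of the interior of $\mathcal D$, such that $\bar J_2(\eta^0,\phi_0)\to J$. Then, for every estimator $\hat\phi$ and all $z,\varepsilon>0$,*

$$
\liminf\ \sup_{\substack{\eta\in\mathcal M_q,\ \phi\in\Phi\\ \max_{ij}|\eta_{ij}-\eta^0_{ij}|\le\varepsilon,\ |\phi-\phi_0|\le\varepsilon}}\mathbb P\big(\sqrt{np}\,|\hat\phi-\phi|>z\big)\ \ge\ \mathbb P\big(|\mathrm N(0,1)|>z\sqrt J\big).
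$$

**Remark 4.4.** Under C3 and $q=o(p^{1/4}/\log^3p)$, the estimator $\hat\phi_2$ attains this bound as $\varepsilon\downarrow0$. For the gamma family at $\phi=1$, the optimal variance is about $1.63$ times the variance with $\eta$ known. For the Gaussian family $J_2=0$, so the parametric rate is lost as soon as $q\to\infty$.

### 4.5 The Rank Threshold

**Theorem 4.5.** *Assume C1–C2 and $q/\sqrt p\to\infty$. For every estimator $\hat\phi$ and every $z>0$,*

$$
\liminf\ \sup_{\mathcal M_q\times\Phi}\mathbb P\big(\sqrt{np}\,|\hat\phi-\phi|\ge z\big)\ge\tfrac12 . \tag{6}
$$

**Remark 4.5.** Together with Theorem 4.2, this places the threshold at $q=p^{1/2+o(1)}$ for every family and link satisfying C1–C3.

### 4.6 Computation

The pilot (2) is an exhaustive search. Whether this is necessary depends on how localized the factors may be. Let $\mathcal M_q(\ell)$ consist of those $\eta\in\mathcal M_q$ whose column space has an orthogonal projector $P$ with leverages $P_{ii}\le\ell$.

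Algorithms may be randomized and may use polynomial advice. Sampling from $f$, and evaluating $f$, the scores and the scalar functions defining the model, count as elementary operations. We use the bipartite form of the planted clique conjecture (see [5]).

- **PB.** Let $\gamma>0$, $n\asymp p\to\infty$ and $k_1,k_2\le n^{1/2-\gamma}$. Consider a uniform binary $n$-by-$p$ matrix, and one in which a uniformly placed $k_1$-by-$k_2$ submatrix is set to one. Along no such sequence can a polynomial-time test distinguish the two with total error tending to zero.

**Theorem 4.6.** *Assume C1–C3 and fix $0<\delta\le1/4$.*

*(a) Let $K\ge2$ be fixed and $q\le\min\{p^{1/4},p^{(K-1)\delta/3}\}$. A polynomial-time version of Algorithm 1 satisfies (5) uniformly over $\mathcal M_q(p^{-1/2-\delta})\times\Phi$.*

*(b) Assume PB, $X_{ij}\ge0$ and $q\ge p^\delta$. Then every polynomial-time estimator satisfies (6) for every $z>0$, even with $\mathcal M_q$ replaced by $\mathcal M_q(p^{-1/2+\delta})$.*

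**Remark 4.6.** With $K$ large, part (a) covers all $q\le p^{1/4}$, and the factors may be arbitrarily weak. By part (b), under PB the parametric rate of Theorem 4.2 cannot be attained in polynomial time once the rank bound grows polynomially.

## 5 Conclusion

Under C1–C3, the dispersion of a DMF can be estimated at the parametric rate, and its family tested, up to a rank of nearly $\sqrt p$. Three kinds of unseen factor set the limits. Weak dense factors remove the information in the second moment. Factors supported on single columns remove all of it beyond rank $\sqrt p$. Under PB, small planted blocks hide it from polynomial-time methods much earlier.

We have not closed the logarithmic gap at the threshold. The efficient variance for ranks between $p^{1/4}$ and $p^{1/2}$, and the exact rate above $p^{1/2}$, are also open. The results do not cover $n/p\to\infty$, means tending to zero, or the Poisson boundary $\phi=0$. They are asymptotic, and we make no claim about finite-sample performance.

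## Appendix: Proofs

Write $\Delta^k=\eta-\hat\eta^k$, and let $\mathrm{TV}$ denote total variation distance.

### A.1 The Trimming Step

**Lemma A.1.** *Assume C1–C2 and $qL=o(n)$. Suppose each pilot $\hat\eta^k$ is a function of $(\xi^k,\xi^k\circ X)$, has entries in $\mathcal D$, and satisfies $\|\Delta^k\|_F^2\le CqnL$ with high probability. Then, with high probability:*

1. *$|\tilde\phi-\phi|\le CqL/n$;*
2. *every retained line $E$ has $\sum_E(\Delta^1_{ij})^2\le C\varrho$;*
3. *at most $Cn/L$ lines are discarded.*

*Proof.* Let primes on $\mathcal V$ denote derivatives in $\mu$. The third and fourth cumulants of an entry are $\mathcal V\mathcal V'$ and $\mathcal V(\mathcal V'^2+\mathcal V\mathcal V'')$. Hence the residual of $X^2$ on $1,X$ has variance $\mathcal V^2(2+\mathcal V'')$, which is positive because the support is infinite.

So $\mu\mapsto\mu^2+\mathcal V(\mu,\phi)$ is uniformly convex, and its Bregman divergence satisfies $D(\mu,\mu')\asymp(\mu-\mu')^2$. For an entry with mean $\mu$, direct calculation gives

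$$
\mathbb E\chi(X;\mu',\phi')=D(\mu,\mu')+\mathcal V(\mu',\phi)-\mathcal V(\mu',\phi')+O(|\phi-\phi'|\,|\mu-\mu'|). \tag{7}
$$

Condition on $(\xi^1,\xi^1\circ X)$. The terms of $R_E^{12}$ are then independent, with bounded variances, and $\xi^2_{ij}$ has mean $(1-\xi^1_{ij})/2$. Truncate at $|X_{ij}|\le CL$ and apply Bernstein's inequality with a union bound. With high probability, $R^{12}_E(\phi')$ is within $C\sqrt{|E|L}$ of its conditional mean, for every grid point and for $E$ any line or the whole matrix. The same holds for $R^{21}$, conditionally on fold 2.

First take $E$ to be the whole matrix. By (7), $|R_E^{12}|\le CqnL$ at the grid point nearest $\phi$. At any grid point,

$$
|R^{12}_E(\phi')|\ge|\phi'-\phi|\,(N/C-Cn\|\Delta^1\|_F)-CqnL .
$$

Since $\|\Delta^1\|_F=o(n)$, claim 1 follows.

For a line $E$ we now have

$$
R^{12}_E(\tilde\phi)=\tfrac12\sum_E(1-\xi^1_{ij})\,D\big(m(\eta_{ij}),m(\hat\eta^1_{ij})\big)+O(qL+\sqrt{nL}),
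$$

and similarly for $R^{21}_E$. The error term is $o(\varrho)$. On a retained line, therefore, $\sum_E(1-\xi^k_{ij})(\Delta^k_{ij})^2\le C\varrho$ for $k=1,2$. Since $\xi^1\le1-\xi^2$,

$$
\sum_E\xi^1_{ij}(\Delta^1_{ij})^2\le2\sum_E(1-\xi^2_{ij})(\Delta^2_{ij})^2+2\sum_E(\hat\eta^1_{ij}-\hat\eta^2_{ij})^2\le C\varrho .
$$

This proves claim 2.

A discarded line has $\sum_E\{(\Delta^1_{ij})^2+(\Delta^2_{ij})^2\}\ge\varrho/C$. There are at most $CqnL/\varrho\le Cn/L$ such lines. ∎

### A.2 Proof of Theorem 4.1

**1) A consequence of the definition.** Take $\eta^*\in\mathcal N$ within $n^{-2}$ of $\eta$ and put $\Delta=\eta^*-\hat\eta^1$. It suffices to prove the bounds for $\Delta$.

There are at most $e^{C\lambda}$ test matrices of the first kind, and at most $e^{C\lambda}$ of the second kind for each $(a,d)$. All have bounded entries, and $\lambda\ge L$. By Bernstein's inequality and a union bound, with high probability every $(H,\lambda)$ satisfies

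$$
|\langle\xi^1\circ(X-m(\eta^*)),H\rangle|+\Big|\sum_{i,j}(\xi^1_{ij}-\tfrac13)H_{ij}^2\Big|\le C(\|H\|_F\sqrt\lambda+\lambda).
$$

By (2), the first term obeys the same bound with $\hat\eta^1$ in place of $\eta^*$.

Suppose that $H_{ij}\Delta_{ij}\ge\tau H_{ij}^2$ for all $i,j$, where $0<\tau\le1$. Since $m'$ is bounded below,

$$
\frac\tau C\sum_{i,j}\xi^1_{ij}H_{ij}^2\le\langle\xi^1\circ(m(\eta^*)-m(\hat\eta^1)),H\rangle\le C(\|H\|_F\sqrt\lambda+\lambda).
$$

Thus $\tau\|H\|_F^2\le C(\|H\|_F\sqrt\lambda+\lambda)$. We have shown that

$$
H_{ij}\Delta_{ij}\ge\tau H_{ij}^2\ \text{ for all } i,j\quad\Longrightarrow\quad\|H\|_F^2\le C\lambda/\tau^2 . \tag{8}
$$

Taking $H=\Delta$ and $\tau=1$ gives $\|\Delta\|_F^2\le CqnL$. The same argument applies to the other pilots, so Lemma A.1 is available.

**2) Factorization on rectangles.** Let $A$ be the submatrix of $\Delta$ on $\Omega$. It has rank at most $2q$, and each of its lines has squared norm at most $C\varrho$.

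Let $P$ and $P'$ project on its column and row spaces. Order the rows and columns by decreasing leverage, so that $P_{ii}\le2q/i$ and $P'_{jj}\le2q/j$. As $a\le2n$ runs over powers of two, the $O(L)$ rectangles

$$
\{a/2<i\le a,\ j\le a\}\quad\text{and}\quad\{i\le a,\ a/2<j\le a\}
$$

cover $\Omega$. On the first kind write $A_{ij}=\langle Pe_i,A_{\cdot j}\rangle$, and on the second write $A_{ij}=\langle A_{i\cdot},P'e_j\rangle$. In either case,

$$
A_{ij}=\langle x_i,y_j\rangle,\qquad\max_i\|x_i\|\,\max_j\|y_j\|\le\sigma:=(Cq\varrho/a)^{1/2}.
$$

Grothendieck's inequality, in its dual form [16], states that such a matrix lies in $2\sigma$ times the convex hull of the matrices $uv^\top$, where $u$ and $v$ are sign vectors.

**3) Counting large errors.** Fix a rectangle and $\tau\in[n^{-1/2},1]$. If $\sigma\le\tau$, no entry of $A$ there exceeds $\tau$ in absolute value.

Otherwise we use Maurey's sampling argument. Draw $d=\lceil24\sigma^2L/\tau^2\rceil\le n^4$ sign matrices independently from the convex combination, and let $W$ be their sum. By Hoeffding's inequality and a union bound, some outcome satisfies $|2\sigma W_{ij}/d-A_{ij}|\le\tau$ throughout the rectangle.

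Put $H_{ij}=\operatorname{sign}(W_{ij})1\{|W_{ij}|>\tau d/\sigma\}$ on the rectangle and $H_{ij}=0$ elsewhere. This is a test matrix, with weight

$$
\lambda=a(d+L)\le Cq\varrho L/\tau^2 .
$$

It satisfies the premise of (8), and it is nonzero at every cell of the rectangle where $|A_{ij}|>3\tau$. Applying (8) and summing over the rectangles gives

$$
\#\{(i,j)\in\Omega:|\Delta_{ij}|>3\tau\}\le Cq\varrho L^2/\tau^4 .
$$

The entries of $\Delta$ are bounded, and those of size $O(n^{-1/2})$ contribute $O(1)$ to the sum of fourth powers. Summing over the $O(L)$ dyadic values of $\tau$ gives $\sum_\Omega\Delta_{ij}^4\le Cq\varrho L^3$, as claimed. ∎

### A.3 Proofs of Theorems 4.2 and 4.3

**Lemma A.2.** *Assume the hypotheses of Lemma A.1, and allow a further $o(n)$ lines to be discarded using only the two training folds. Let $\psi$ be $K$-orthogonal, and let $b_K$ be the total of $\sum_\Omega|\Delta^1_{ij}|^{K+1}$ over the three rotations. Then*

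$$
U_\psi(\phi)=\sum_{i,j}\psi(X_{ij};\eta_{ij},\phi)+O(b_K)+o_P(n).
$$

*Also $\sup_\Phi|U_\psi''|=O_P(N)$, and for every random $\phi'\in\Phi$ with $\phi'-\phi=o_P(1)$,*

$$
U'_\psi(\phi')=-\sum_{i,j}\mathbb E_{\eta_{ij},\phi}(\psi s)+o_P(N).
$$

*Proof.* Condition on all fold labels and on the observations in folds 1 and 2. The variables

$$
\xi^3_{ij}\big\{1_\Omega(i,j)\,\psi(X_{ij};\hat\eta^1_{ij},\phi)-\psi(X_{ij};\eta_{ij},\phi)\big\}
$$

are then independent. By (1), their means sum to $O(b_K)$. Their variances sum to at most $C\|\Delta^1\|_F^2+C|\Omega^c|=o_P(N)$. Chebyshev's inequality, applied to each rotation, gives the first claim.

The envelope gives the bound on $U''_\psi$, so we may replace $\phi'$ by $\phi$ in the last claim. By the envelope and Cauchy–Schwarz, replacing the pilots by $\eta$ and restoring the discarded cells changes $U'_\psi(\phi)$ by $o_P(N)$. Finally, differentiating $\mathbb E\psi=0$ gives $\mathbb E\,\partial_\phi\psi=-\mathbb E(\psi s)$, and the law of large numbers applies. ∎

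*Proof of Theorem 4.2.* Since $\mathbb E(\psi_Ks)=J_K$, Taylor's formula and the two lemmas give

$$
\hat\phi_K-\phi=\frac{\sum_{i,j}\psi_K(X_{ij};\eta_{ij},\phi)+O(b_K)+o_P(n)}{N\bar J_K\{1+o_P(1)\}}+O_P\Big(\frac{q^2L^2}{n^2}\Big). \tag{9}
$$

Theorem 4.1 gives $b_3=O_P\{q(q+\sqrt n)L^5\}$, which proves (a). For $q\le\sqrt n$, Cauchy–Schwarz and the two bounds of Theorem 4.1 give $b_2=O_P(qn^{3/4}L^3)$.

In both cases of (b), therefore, $b_K=o_P(n)$ and the last term of (9) is $o_P(1/n)$. Lyapunov's central limit theorem gives (5). The studentized form follows from Lemma A.2. ∎

*Proof of Theorem 4.3.* The function $\psi^h$ is 3-orthogonal. Since $s$ is the sum of $\partial_\phi c$ and an affine function of $x$, we also have $\mathbb E(\psi^hs)=0$. Lemma A.2 and $\phi^*-\phi=O_P(N^{-1/2})$ give

$$
U_{\psi^h}(\phi^*)=\sum_{i,j}\psi^h(X_{ij};\eta_{ij},\phi)+o_P(\sqrt N).
$$

The matrix $\Sigma$ is Lipschitz and, by F1 and compactness, uniformly positive definite. The estimated covariance therefore differs from $\sum_{i,j}\Sigma(\eta_{ij},\phi)$ by $o_P(N)$. Both claims follow, using the multivariate central limit theorem. ∎

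### A.4 Proof of Theorem 4.4

We construct low-rank priors that act like independent random effects.

**1) The priors.** Fix $\varepsilon'>0$. Expanding the columns of $\eta^0$ in a basis of columns of maximal volume gives $\eta^0_{ij}=\langle x_i,y_j\rangle$, with bounded vectors of bounded dimension. We can therefore partition the matrix into a bounded number of rectangles on which $\eta^0$ has arbitrarily small oscillation.

By continuity, there are bounded coefficients $e_1,e_2$, constant on each rectangle, such that

$$
\tilde\psi_{ij}=(s-e_1B_1-e_2B_2)(\cdot\,;\eta^0_{ij},\phi_0)\quad\text{satisfies}\quad\mathbb E\tilde\psi_{ij}^2\le J_2(\eta^0_{ij},\phi_0)+\varepsilon' .
$$

Fix a finite set $\mathcal T\subset\mathbb R$. Choose $\beta_0$ so that $\beta=\beta_0-2te_2$ is positive on every rectangle for every $t\in\mathcal T$. Given $t$, put $\phi=\phi_0+t/\sqrt N$ and, on each rectangle,

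$$
\eta=\eta^0-\frac{te_1}{\sqrt N}\mathbf 1\mathbf 1^\top+\omega\sum_{l=1}^ru_lv_l^\top,\qquad\omega^2=\frac{\beta}{r\sqrt N}.
$$

The $u_l$ and $v_l$ are independent uniform sign vectors, drawn afresh for each rectangle. Let $r\to\infty$ with $r\le L$ and $r=o(q)$. For large $p$, every such $(\eta,\phi)$ lies in the set of the theorem.

**2) Replacing factors by independent signs.** Replace the matrices $u_lv_l^\top$, one at a time, by matrices of independent signs. To bound the effect of one replacement, condition on all the other summands.

A cell with sign $\pm1$ then has density $\bar f_{ij}(1\pm d_{ij})$, where $\int d_{ij}\bar f_{ij}=0$ and $\rho_{ij}:=\int d_{ij}^2\bar f_{ij}\le\rho:=C\omega^2$. Independent signs give the density $\prod\bar f_{ij}$. The chi-squared divergence of the rank-one mixture from this product satisfies

$$
1+\chi^2=\mathbb E\prod_{i,j}(1+\rho_{ij}u_iu_i'v_jv_j'),
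$$

where $(u',v')$ is an independent copy of $(u,v)$.

Expand the product, viewing cells as edges of a bipartite graph. Only edge sets with all degrees even survive, and each is an edge-disjoint union of cycles. There are at most $N^k$ cycles of length $2k$. Since $N\rho^2\le C/r^2$,

$$
1+\chi^2\le\exp\Big\{\sum_{k\ge2}(N\rho^2)^k\Big\}\le1+C/r^4 .
$$

Each replacement thus costs $O(r^{-2})$ in total variation. There are $O(r)$ replacements, so the total cost tends to zero.

**3) The limit experiment.** After the replacements, the cells are independent. Each has a random effect that is symmetric and uniformly $o(1)$, with variance $\beta/\sqrt N$ and third absolute moment $O(N^{-3/4})$.

By Taylor's formula and C2, the density of cell $(i,j)$ relative to $f(\cdot\,;\eta^0_{ij},\phi_0)$ is

$$
1+N^{-1/2}k_{t,ij}+O_{L^4}(N^{-3/4}),\qquad k_{t,ij}=t\tilde\psi_{ij}+\tfrac12\beta_0B_2 ,
$$

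where the remainder has mean zero. Under $(\eta^0,\phi_0)$, the log likelihood ratio is therefore

$$
N^{-1/2}\sum_{i,j}k_{t,ij}(X_{ij})-\frac1{2N}\sum_{i,j}\mathbb Ek_{t,ij}^2+o_P(1).
$$

Pass to a subsequence on which the averaged Gram matrix of $(\tilde\psi_{ij},B_2)$ converges. Let $J'\le J+\varepsilon'$ be the limit of $N^{-1}\sum\mathbb E\tilde\psi_{ij}^2$. The term $\beta_0B_2/2$ does not depend on $t$, so the experiments converge to that of observing $\mathrm N(t\sqrt{J'},1)$, $t\in\mathcal T$.

By the Hájek–Le Cam theorem [14, 24], the lower limit of the maximal risk is at least the minimax risk of the limit experiment. For the loss $1\{|\hat t-t|>z\}$, the supremum of that risk over finite $\mathcal T$ is $\mathbb P(|\mathrm N(0,1)|>z\sqrt{J'})$. Let $\varepsilon'\downarrow0$. ∎

### A.5 Proof of Theorem 4.5

Fix an interior point $(\eta_0,\phi_0)$ and a sufficiently small $w_0>0$. Put $\phi_\pm=\phi_0\pm z/\sqrt N$.

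**Lemma A.3.** *Given $z,\varepsilon>0$, there are finitely many shifts $w_l\in[-w_0,0)$ and constants $\beta_l^\pm>0$ with the following property. Let $\mathbb Q_\pm$ be the law of $X$ when the dispersion is $\phi_\pm$ and the $\eta_{ij}$ are independent and identically distributed on $[\eta_0-2w_0,\eta_0]$. Suppose that each $\eta_{ij}$*

- *equals $\eta_0+w_l$ with probability $\beta_l^\pm N^{-1/2}+O(N^{-1})$;*
- *differs from $\eta_0$ and from all these values with probability $O(N^{-1})$.*

*Then $\limsup\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le\varepsilon$.*

*Proof.* Put $f_0=f(\cdot\,;\eta_0,\phi_0)$ and $r_w=f(\cdot\,;\eta_0+w,\phi_0)/f_0-1$. By C2, these functions lie in $L^2(f_0)$ for $|w|\le2w_0$.

A function orthogonal to all $r_w$, $w\in[-w_0,0)$, has constant expectation over an interval of natural parameters. By completeness of the exponential family it is constant. The score $s$ has mean zero, so some finite combination satisfies $\|s-\sum_le_lr_{w_l}\|\le\varepsilon/z$.

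Take $\beta_l^\pm=\beta_0\mp ze_l$ with $\beta_0$ large. The density $g_\pm$ of one entry under $\mathbb Q_\pm$ satisfies

$$
\sqrt N(g_\pm/f_0-1)\to k_\pm:=\pm zs+\sum_l\beta_l^\pm r_{w_l}\quad\text{in }L^2(f_0).
$$

Since $|\sqrt{1+u}-1|\le|u|$, it follows that $\sqrt N(\sqrt{g_\pm/f_0}-1)\to k_\pm/2$ in $L^2(f_0)$. The Hellinger bound for product measures gives

$$
\limsup\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le\|k_+-k_-\|/2\le\varepsilon.\qquad∎
$$

To prove (6), it suffices to find two priors on $\eta$, each giving the parameter class probability $1-o(1)$, whose mixtures $\mathbb P_\pm$ with dispersions $\phi_\pm$ satisfy

$$
\mathbb P_\pm(\hat\phi>\phi_0)-\mathbb Q_\pm(\hat\phi>\phi_0)\to0 . \tag{10}
$$

Indeed, then $\mathbb P_+(\hat\phi\le\phi_0)+\mathbb P_-(\hat\phi>\phi_0)\ge1-\varepsilon-o(1)$. Each of these events entails an error of at least $z/\sqrt N$, and $\varepsilon$ is arbitrary.

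Fix the sign and drop it from $\beta_l$. Declare each column active, independently, with probability $\alpha=q/(2p)$. In an active column, let each $\eta_{ij}$ independently equal $\eta_0+w_l$ with probability $\beta_l/(\alpha\sqrt N)$. All other entries equal $\eta_0$. With high probability at most $q-1$ columns are active, and then $\eta\in\mathcal M_q$.

For $\mathbb Q_\pm$, shift every cell independently with probabilities $\beta_l/\sqrt N$.

Let $\Lambda_P$ and $\Lambda_Q$ be the densities of the two laws relative to the model with all entries drawn from $f_\pm=f(\cdot\,;\eta_0,\phi_\pm)$. Let $v=O(1)$ be the squared $L^2(f_\pm)$ norm of $\sum_l\beta_l\{f(\cdot\,;\eta_0+w_l,\phi_\pm)/f_\pm-1\}$. Independence gives

$$
\begin{aligned}
\mathbb E\Lambda_Q^2&=(1+v/N)^N,\\
\mathbb E\Lambda_P\Lambda_Q&=\big[1-\alpha+\alpha\{1+v/(\alpha N)\}^n\big]^p,\\
\mathbb E\Lambda_P^2&=\big[1-\alpha^2+\alpha^2\{1+v/(\alpha^2N)\}^n\big]^p .
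\end{aligned}
$$

Because $\alpha^2p=q^2/(4p)\to\infty$, all three equal $e^v+o(1)$. Hence $\mathbb E(\Lambda_P-\Lambda_Q)^2\to0$, which implies (10). ∎

### A.6 Proof of Theorem 4.6(a)

**1) A convex pilot.** Let $\mathsf m$ be a primitive of $m$, and put $\tilde X=3\xi^k\circ X$ and $\lambda=\sqrt{nL}$. Minimize

$$
\sum_{i,j}\{\mathsf m(\eta'_{ij})-\tilde X_{ij}\eta'_{ij}\}+\lambda\|\eta'\|_*
$$

over $\mathcal D^{n\times p}$, where $\|\cdot\|_*$ is the nuclear norm. The problem is strongly convex and can be solved to inverse polynomial accuracy in polynomial time.

A matrix with independent centered entries and bounded fourth moments has expected operator norm $O(\sqrt n)$ [23]. Thus $\|\tilde X-m(\eta)\|_{\rm op}\le\lambda$ with high probability.

We use the standard decomposition [21]. Write the minimizer as $\eta+D_1+D_2$, where $D_2$ is the part of the error orthogonal to both the row and column spaces of $\eta$. Then $\operatorname{rank}D_1\le2q$ and

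$$
\|\eta+D_1+D_2\|_*\ge\|\eta\|_*+\|D_2\|_*-\|D_1\|_* .
$$

Comparing objective values gives

$$
\|D_1+D_2\|_F^2\le C\lambda\|D_1\|_*\le C\lambda\sqrt q\,\|D_1+D_2\|_F .
$$

Let $\check\eta^k$ be the best rank-$q$ approximation of the minimizer. This at most doubles the error, so $\|\check\eta^k-\eta\|_F^2\le CqnL$. Let $\hat\eta^k$ be $\check\eta^k$ clipped entrywise to $\mathcal D$. Both $|\hat\eta^k-\eta|$ and $|\hat\eta^k-\check\eta^k|$ are entrywise at most $|\check\eta^k-\eta|$. In particular, Lemma A.1 applies.

**2) An entrywise bound.** Let $\hat P$ project on the row space of $\check\eta^1$. In addition to (3), discard the lines with $\sum_E(\hat\eta^1_{ij}-\check\eta^1_{ij})^2>\varrho$ and the columns with $\hat P_{jj}>qL/n$. This removes $O(n/L)$ more lines.

Put $D=\eta-\check\eta^1$. Each of its retained lines has squared norm at most $C\varrho$. With $P$ the projector on the column space of $\eta$, we have $(I-P)D(I-\hat P)=0$. Hence $D=PD+D\hat P-PD\hat P$, and on $\Omega$

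$$
|D_{ij}|\le P_{ii}^{1/2}\|D_{\cdot j}\|+\hat P_{jj}^{1/2}\|D_{i\cdot}\|+(P_{ii}\hat P_{jj})^{1/2}\|D\|_F\le Cp^{-\delta/2}L^{3/2}.
$$

The last step uses $q\le p^{1/4}$ and $\delta\le1/4$. Consequently, with high probability,

$$
b_K\le CqnL\,(p^{-\delta/2}L^{3/2})^{K-1}=o(n),
$$

and (9) gives (5). ∎

### A.7 Proof of Theorem 4.6(b)

Let $\mathsf Q$ be the uniform law on binary $n$-by-$p$ matrices. A *random rectangle* of density $\alpha$ includes each row and each column independently with probability $\alpha$. Let $\mathsf P_\alpha$ be the law obtained from $\mathsf Q$ by setting such a rectangle to one. We identify a randomized test with its acceptance event $A$.

**Lemma A.4.** *Assume PB and let $\alpha=n^{-1/2-\gamma}$, with $0<\gamma<1/4$. For every polynomial-time test and every $\varepsilon>0$, eventually*
$$
\mathsf P_\alpha(A)\le n^\varepsilon\{\mathsf Q(A)+1/n\}.
$$

*Proof.* Suppose this fails along a subsequence. There, $\varpi=\mathsf P_\alpha(A)$ satisfies $\varpi\ge1/n$ and $\mathsf Q(A)=o(\varpi)$. By permuting the input at random, we may assume that the test is invariant under row and column permutations.

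Both sides of the rectangle are at most $2\alpha n$, except with probability $o(1/n)$. So for some $k_1,k_2\le2\alpha n$, the acceptance probability $\varpi'$ with a fixed planted $k_1$-by-$k_2$ rectangle is at least $\varpi/2$. Conditionally on acceptance, the other bits have relative entropy at most $\log(1/\varpi')\le2L$ from the uniform law.

Choose at random a submatrix of size $\lceil n/L^2\rceil$ by $\lceil p/L^2\rceil$ that contains the rectangle. It contains each other cell with probability at most $2/L^2$. Shearer's inequality states that restricting to a random set of coordinates multiplies the relative entropy from a product law, on average, by at most the largest inclusion probability. The submatrix therefore has relative entropy at most $4/L$. By symmetry, this holds for every choice of submatrix.

For a matrix $Y$ of the smaller size, let $\varphi(Y)$ be the acceptance probability after $Y$ is padded with fresh uniform bits. By Bayes' rule and Pinsker's inequality, $\mathbb E|\varphi(Y)/\varpi'-1|\to0$ when $Y$ has a planted $k_1$-by-$k_2$ rectangle. Thus $\varphi(Y)\ge\varpi/4$ with high probability.

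When $Y$ is uniform, Markov's inequality gives $\varphi(Y)\le\varpi/8$ with high probability. Estimating $\varphi(Y)$ from $n^2$ runs separates the two cases. This contradicts PB with exponent $\gamma/2$. ∎

Now put

$$
\gamma=\delta/4,\qquad\alpha=n^{-1/2-\gamma},\qquad\alpha_0=n^{-1/2-\gamma/10},\qquad\kappa=\alpha/\alpha_0=n^{-0.9\gamma}.
$$

A *scatter* is a uniformly chosen set of $\zeta$ cells. Its size is $\zeta\sim\mathrm{Bin}(k_1k_2,\kappa^2)$, with independent $k_1\sim\mathrm{Bin}(n,\alpha_0)$ and $k_2\sim\mathrm{Bin}(p,\alpha_0)$. Thus $\mathbb E\zeta=\alpha^2N$ and $\mathbb E\zeta^2\le C(\alpha^2N)^2$. Let $\mathsf S$ be the law obtained from $\mathsf Q$ by setting a scatter to one.

**Lemma A.5.** *Under PB, every polynomial-time test eventually satisfies $|\mathsf P_\alpha(A)-\mathsf S(A)|\le n^{-2.6\gamma}$.*

*Proof.* Let $\varphi(Y)$ be the acceptance probability on input $Y$. As before, we may take it invariant under row and column permutations. Consider two Markov operators.

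- $T_1$ keeps each row and column with probability $\kappa$ and resamples all cells outside the kept rectangle.
- $T_2$ keeps each cell with probability $\kappa^2$, resamples the others, and then permutes all $N$ cells at random.

They carry $\mathsf P_{\alpha_0}$ to $\mathsf P_\alpha$ and to $\mathsf S$, respectively. So $\Xi=T_1\varphi-T_2\varphi$ has mean $\mathsf P_\alpha(A)-\mathsf S(A)$ under $\mathsf P_{\alpha_0}$.

Expand $\varphi$ in Walsh characters under $\mathsf Q$. Both operators fix the constant term. By invariance, the linear term is a multiple of the centered sum of all entries, and both operators multiply it by $\kappa^2$.

A character of degree at least two involves at least three lines. On the span of these characters, $T_1$ therefore has norm at most $\kappa^3$, while $T_2$ has norm at most $\kappa^4$. Hence $\|\Xi\|_{L^2(\mathsf Q)}\le2\kappa^3$.

Estimate $\Xi(Y)$ by $\hat\Xi\in[-1,1]$, using $n^2$ runs of each operator, so that $\mathbb E|\hat\Xi-\Xi|\le1/n$. Apply Lemma A.4, with density $\alpha_0$, to the test that accepts with probability $|\hat\Xi|$. This gives

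$$
|\mathsf P_\alpha(A)-\mathsf S(A)|\le n^\varepsilon(2\kappa^3+2/n)+1/n .
$$

Since $\kappa^3=n^{-2.7\gamma}$, a small $\varepsilon$ proves the claim. ∎

We now establish (10) for a polynomial-time estimator. Take the shifts of Lemma A.3, fix the sign, and write $f_\eta=f(\cdot\,;\eta,\phi_\pm)$. Since $X\ge0$ and $\theta$ increases with $\eta$, we may take $w_0$ so small that

$$
f_{\eta'}\le2f_\eta\qquad\text{whenever }\ \eta_0-2w_0\le\eta'\le\eta\le\eta_0 . \tag{11}
$$

**1) The prior.** For each $l$, draw $q_l=\lceil\beta_l/(\alpha^2\sqrt N)\rceil\asymp n^{2\gamma}$ independent random rectangles of density $\alpha$. Start from the constant matrix $\eta_0$ and add $w_l$ on each rectangle of type $l$. Then raise any entry below $\eta_0-2w_0$ to that value.

The expected number of cells covered three times is $O(N^{-1/2})$. With high probability the last operation therefore does nothing, and the rank is $O(n^{2\gamma})\le q$.

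On this event, the column space lies in the span of $\mathbf 1$ and the indicators of the row sets. With high probability these sets have sizes of order $\alpha n$ and pairwise intersections at most $L$. The Gram matrix of the normalized vectors then has off-diagonal row sums

$$
O\big[n^{2\gamma}\{L/(\alpha n)+\sqrt\alpha\}\big]=o(1).
$$

Every leverage is consequently at most $Cn^{2\gamma}/(\alpha n)=Cn^{-1/2+3\gamma}\le p^{-1/2+\delta}$. So the prior concentrates on the required class.

**2) Replacing rectangles by scatters.** Replace the rectangles, one at a time, by independent scatters. For a given replacement, we build a test on binary matrices $Y$ as follows.

Draw all the other sets. For each cell, compute the predictor $\eta_{ij}$ without the set in question, and the predictor $\eta'_{ij}\le\eta_{ij}$ that the cell would have if it belonged to that set. Then:

- if $Y_{ij}=1$, draw $X_{ij}$ from $f_{\eta'_{ij}}$;
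- if $Y_{ij}=0$, draw $X_{ij}$ from $2f_{\eta_{ij}}-f_{\eta'_{ij}}$.

Accept if $\hat\phi(X)>\phi_0$.

By (11), the second expression is a density. Rejection sampling from $f_{\eta_{ij}}$ produces it with success probability $1/2$ per attempt, so $n$ attempts suffice up to exponentially small error.

A planted cell receives the law $f_{\eta'_{ij}}$, and a cell with a uniform bit receives $f_{\eta_{ij}}$. Inputs from $\mathsf P_\alpha$ and $\mathsf S$ thus reproduce the models before and after the replacement. Apply Lemma A.5 to the replacement with the largest effect, supplied as advice. All replacements together change $\mathbb P(\hat\phi>\phi_0)$ by $O(n^{2\gamma-2.6\gamma})=o(1)$.

**3) Passing to independent cells.** Let each scatter choose its cells with replacement. The probability of a repetition within some scatter is $O(n^{2\gamma}\mathbb E\zeta^2/N)=O(n^{-2\gamma})$, so this changes the law by $o(1)$.

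Shift $w_l$ is now applied at $Z_l$ independent uniform cells, where $Z_l$ is a sum of $q_l$ independent copies of $\zeta$. The moments of $\zeta$ give $\mathbb E|Z_l-\beta_l\sqrt N|=o(\sqrt N)$.

Given all the other shifts, one more shift at a uniform cell has likelihood ratio $N^{-1}\sum_{i,j}(f_{\eta'_{ij}}/f_{\eta_{ij}})(X_{ij})$. By (11), its variance is at most $1/N$. One shift therefore changes the law by at most $N^{-1/2}$ in total variation.

It follows that replacing the $Z_l$ by independent Poisson variables with means $\beta_l\sqrt N$ costs $o(1)$. After this replacement the cells are independent and identically distributed, and their law is of the form $\mathbb Q_\pm$ in Lemma A.3. This proves (10), and hence the theorem. ∎
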